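\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bbN}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Classification of Mistake Curves\\ for Transductive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

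\begin{document}
\maketitle

\begin{abstract}
In transductive online learning, the learner sees $n$ instances in advance and then predicts their labels in order. Hanneke, Moran and Shafer (2023) showed that the optimal number of mistakes $M(n)$ is $n$, $\Theta(\log n)$ or $\Theta(1)$, with constants that depend on the hypothesis class. We determine which functions $M$ occur, up to \emph{universal} constants. The missing ingredient is a Sauer--Shelah--Perles lemma that can be started at any horizon: if $M(n)<n\le N$, then $M(N)\le M(n)\log_2(32N/n)$. We prove that, besides monotonicity and a known logarithmic lower bound, this is the only constraint. We then show that the curve $M$ also determines the agnostic problem. For every class, if the best hypothesis errs at most $k$ times in $n$ rounds, the optimal regret is within universal constants of $\min_m\{M(m)\sqrt{n/m}+k\sqrt{m/n}\}$, where $m$ ranges from the VC dimension to $n$. The results extend to arbitrary label sets, and to learners that know the instances but not their order.
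\end{abstract}

\tableofcontents

\section{Introduction}

An online learner errs for two reasons: it does not know the labeling function, and it does not know which instances are coming. The transductive model of Ben-David, Kushilevitz and Mansour \cite{BKM97} isolates the first reason by announcing all the instances in advance. The cost of not knowing the labels is then a single function, the optimal number of mistakes on $n$ instances. We call it the \emph{mistake curve} of the hypothesis class.

In standard online learning the corresponding function is the minimum of $n$ and the Littlestone dimension \cite{Lit88}, so one number describes it. For the transductive model, Hanneke, Moran and Shafer \cite{HMS23} proved a trichotomy: the curve is linear, logarithmic or bounded. Their constants depend on the class. For VC dimension $v$, their bounds in the logarithmic case are $\max\{v,\lfloor\log n\rfloor\}$ and $O(v\log(en/v))$, which can differ by a factor of order $v$. They asked for sharper bounds, both in this case and in the agnostic setting.

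This paper describes all mistake curves up to universal constants, and shows that the curve of a class determines its optimal regret at every level of noise.

\subsection{The Model}

Let $\cH\subseteq\cY^{\cX}$ be a class of at least two functions. The label set $\cY$ may be infinite. The adversary announces $x\in\cX^n$, with repetitions allowed. In round $t=1,\dots,n$ the learner predicts $\hat y_t\in\cY$ and then sees the label $y_t$.

In the \emph{realizable} setting, $y_t=h(x_t)$ for an unknown $h\in\cH$. The mistake curve is
\[
 M(\cH,n)=\min_{A}\ \max_{x\in\cX^n}\ \max_{h\in\cH}\ \bigl|\{t:\hat y_t\ne h(x_t)\}\bigr|,
\]
where $A$ ranges over deterministic learners. We write $M(n)$ when the class is clear, and put
\[
 v=v(\cH)=\sup\{n: M(n)=n\}\ \ge 1 .
\]
For binary classes $v$ is the VC dimension. In general it is the level-constrained Littlestone dimension of \cite{HRSS24}.

\subsection{A Motivating Example}

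Suppose that a class is easy up to some horizon $n_0$. How quickly can it become hard?

\begin{example}
Let $v$ be large and $n_0=2^v$. Consider two functions that equal $\min\{n,v\}$ for $n\le n_0$ and continue as
\[
 f_1(n)=\min\{v\cdot n/n_0,\ v^2\},\qquad f_2(n)=\min\{v\ln(en/n_0),\ v^2\}.
\]
Both are nondecreasing and subadditive, and both respect the upper bound $v\log(en/v)$. Each stays flat for exponentially long and then doubles while the horizon grows by a constant factor.
\end{example}

Our results show that no class has a curve within a universal factor of $f_1$, and that some class has a curve within a universal factor of $f_2$. They decide the same question for every candidate function.

\subsection{Our Contributions}

From now on, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

\begin{enumerate}[label=\textbf{\Roman*.},leftmargin=*]
\item \textbf{A growth inequality.} The Sauer--Shelah--Perles lemma bounds $M(N)$ in terms of the single value $M(v)=v$. We show that every later value can play the same role.
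\begin{theorem*}[Theorem~\ref{thm:growth}]
If $v\le n\le N$ then $M(N)\le M(n)\cdot\log(32N/n)$.
\end{theorem*}
The proof counts subsequences that are \emph{nearly} shattered.

\item \textbf{Classification.} This inequality completes the list of constraints.
\begin{theorem*}[Informal version of Theorem~\ref{thm:class}]
Up to universal constant factors, the mistake curves are exactly the nondecreasing functions $f$ that equal $n$ up to some $v\le\infty$ and satisfy
\[
 f(n)\ \ge\ \max\Bigl\{\frac{f(N)}{\ln(eN/n)},\ \min\{f(N),\ln n\}\Bigr\}\qquad\text{for all } v\le n\le N .
\]
Each of them is realized by a binary class.
\end{theorem*}
In the logarithmic case, every real number $\alpha\ge1$ occurs as $\lim M(n)/\log n$, and the limit need not exist. Moreover, no finite list of integer-valued dimensions determines the curve up to a universal factor (Corollaries~\ref{cor:sharp} and~\ref{cor:nodim}).

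\item \textbf{Agnostic setting.} Let $R(\cH,n,k)$ be the optimal regret when the best hypothesis errs at most $k$ times.
\begin{theorem*}[Informal version of Theorem~\ref{thm:regret}]
For every class, every $n\ge v$ and every $0\le k\le n$,
\[
 R(\cH,n,k)=\Theta\Bigl(\min_{v\le m\le n}\Bigl\{M(m)\sqrt{n/m}+k\sqrt{m/n}\Bigr\}\Bigr).
\]
The learner does not need to know $k$.
\end{theorem*}
The formula is tight for each individual class. Together with II, it describes all possible regret functions.

\item \textbf{Unknown order.} All three results also hold when the adversary announces the instances but orders them adaptively (Section~\ref{sec:set}). In particular, a binary class of Littlestone dimension $d$ on $N$ points has, for each $v\le n\le N$, a restriction to $n$ points of Littlestone dimension at least $d/\log(32N/n)$.
\end{enumerate}

\subsection{Related Works}

The model, and the description of its value as the rank of a tree, are from \cite{BKM97}. The halving bound $O(v\log n)$ appears in \cite{KK05}. Hanneke, Raman, Shaeiri and Subedi \cite{HRSS24} extended the trichotomy of \cite{HMS23} to arbitrary label sets, proving $M(n)\le v\log(en/v)$. Chase, Hanneke, Moran and Shafer \cite{CHMS25} showed that a binary class of Littlestone dimension $d$ has $\sup_nM(n)=\Omega(\sqrt d)$, and that this is tight. Hanneke and Shaeiri \cite{HS26} proved a trichotomy for the unknown-order variant, which they call adversary-directed learning. These works bound the curve in terms of dimensions of the class.

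Counting shattered sets goes back to Pajor \cite{Paj85}. Versions for trees appear in \cite{MV03,PST12}, and the count serves as a potential function for online learning in \cite{AHHM21,HRSS24,HS26}. The case $j=0$ of our Lemma~\ref{lem:count} is this known argument. The cases $j>0$ are what allow us to compare two arbitrary horizons.

In standard online learning with binary labels, the optimal regret is $\Theta(\sqrt{dn})$ \cite{BPS09,ABDMNY21}, and the optimal expected number of mistakes with $k$ corrupted labels is $k+\Theta(d+\sqrt{kd})$ \cite{FHMM23}. Ashkezari and Ben-David \cite{AB26} extended the first result to arbitrary label sets. In the transductive model, the binary rate $\Theta(\sqrt{vn})$ for $k=n$ follows from \cite{CFHHSW97} and Dudley's entropy bound. For arbitrary label sets, \cite{HRSS24,HS26} obtain this rate up to logarithmic factors.

Our agnostic upper bound uses chaining over distributions of experts, as in \cite{ABDMNY21}. The device for controlling rounds where an expert is right and the best hypothesis is wrong is that of \cite{AB26}. The new part is a family of experts whose quality depends only on $M(m)$ and $km/n$, and its analysis needs the growth inequality. The agnostic lower bound uses the repetition argument of \cite{BPS09}.

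\section{Preliminaries}

\begin{notation}
We write $\log$ for the logarithm in base $2$, and $\Phi(N,j)=\sum_{i=0}^j\binom Ni$, which is $0$ for $j<0$. We set $M(0)=0$. The Littlestone dimension $\LD(\cH)$ is normalized to equal the optimal mistake bound in standard online learning.
\end{notation}

\begin{definition}
Fix $x\in\cX^N$. For a nonempty $V\subseteq\cH$ and $S\subseteq[N]$, the \emph{rank} $r(V,S)$ is the optimal number of mistakes for the class $V$ on the subsequence $(x_t)_{t\in S}$. We set $r(\emptyset,S)=-\infty$, and write $V^{t,y}=\{h\in V:h(x_t)=y\}$.
\end{definition}

The rank is monotone in $V$ and satisfies $r(V,S)\le M(|S|)\le|S|$. Also $M(N)=\max_x r(\cH,[N])$. The rank is \emph{not} monotone in $S$, because an extra instance can reveal useful information.

\begin{lemma}\label{lem:rank}
Let $V\neq\emptyset$.
\begin{enumerate}
\item If $t$ precedes every element of $S$ and $y\ne y'$, then
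\[
 r(V,S\cup\{t\})\ge r(V^{t,y},S),\qquad
 r(V,S\cup\{t\})\ge1+\min\{r(V^{t,y},S),\,r(V^{t,y'},S)\}.
\]
\item Let $Q\ne\emptyset$, $t=\min Q$ and $d=r(V,Q)$. Then either \textup{(a)} $r(V^{t,y},Q\setminus\{t\})=d$ for some label $y$, or \textup{(b)} $r(V^{t,y},Q\setminus\{t\})=d-1$ for two distinct labels $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Considering the first round gives $r(V,S\cup\{t\})=\min_a\max_y\,(\ind[a\ne y]+r(V^{t,y},S))$. This equals $\max_y r(V^{t,y},S)$ if the maximizing label is unique, and is larger by one otherwise. Both items follow.
\end{proof}

The next lemma collects the previously known constraints. Its second item is essentially in \cite{HRSS24,CHMS25}.

\begin{lemma}\label{lem:basic}
For every class:
\begin{enumerate}
\item $M$ is nondecreasing and $M(n+n')\le M(n)+M(n')$. In particular, $M(n)=n$ if and only if $n\le v$.
\item $M(n)\ge\min\{M(N),\lfloor\log(n+1)\rfloor\}$ for all $n$ and $N$.
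\end{enumerate}
\end{lemma}

\begin{proof}
The adversary can pad a sequence at its end, and the learner can treat two parts of a sequence separately. This gives Item 1.

For Item 2, we show by induction on $|Q|$ that if $r(V,Q)\ge j\ge0$, then there is $Q_0\subseteq Q$ with $|Q_0|\le2^j-1$ such that $r(V,S)\ge j$ whenever $Q_0\subseteq S\subseteq Q$. For $j=0$ take $Q_0=\emptyset$. Otherwise apply Lemma~\ref{lem:rank}(2). In case (a), take the set provided for $V^{t,y}$ and $j$. In case (b), take $t$ together with the two sets provided for $j-1$. Monotonicity in $V$ and Lemma~\ref{lem:rank}(1) show that these choices work.
\end{proof}

\begin{theorem}[Weighted Majority \cite{LW94}]\label{thm:wm}
Let $\beta\in(0,1)$. Given $E$ binary experts, one of which errs at most $L$ times, there is a deterministic learner that errs at most $(\log E+L\log(1/\beta))/\log\frac2{1+\beta}$ times.
\end{theorem}

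\section{Quantitative Bounds}\label{sec:growth}

\subsection{Counting Nearly Shattered Subsequences}

Define the \emph{slack} of $S$ by $\sigma(V,S)=|S|-r(V,S)$. For binary labels, slack $0$ means that the subsequence is shattered.

\begin{lemma}\label{lem:count}
Let $V\ne\emptyset$, $Q\subseteq[N]$ and $d=r(V,Q)$. For every integer $j$,
\[
 \bigl|\{S\subseteq Q:\ \sigma(V,S)\le j\}\bigr|\ \ge\ 2^d\,\Phi(|Q|-d,\,j).
\]
\end{lemma}

\begin{proof}
Denote the left side by $A_j(V,Q)$. We use induction on $|Q|$, for all $V$ and $j$ at once. The case $Q=\emptyset$ is immediate. Otherwise let $t$ be as in Lemma~\ref{lem:rank}(2) and let $Q'=Q\setminus\{t\}$. The subsets of $Q$ come in pairs $S$, $S\cup\{t\}$ with $S\subseteq Q'$.

In case (a), put $U=V^{t,y}$. Then $\sigma(V,S)\le\sigma(U,S)$ and $\sigma(V,S\cup\{t\})\le\sigma(U,S)+1$. Hence
\[
 A_j(V,Q)\ge A_j(U,Q')+A_{j-1}(U,Q')\ge2^d\bigl(\Phi(|Q'|-d,j)+\Phi(|Q'|-d,j-1)\bigr),
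\]
which equals $2^d\Phi(|Q|-d,j)$ by Pascal's rule.

In case (b), let $U=V^{t,y}$ and $U'=V^{t,y'}$ be the two subclasses of rank $d-1$. Monotonicity in $V$ and Lemma~\ref{lem:rank}(1) give
\[
 \sigma(V,S)\le\min\{\sigma(U,S),\sigma(U',S)\},\qquad
 \sigma(V,S\cup\{t\})\le\max\{\sigma(U,S),\sigma(U',S)\}.
\]
So the pair contributes to $A_j(V,Q)$ at least as much as $S$ contributes to $A_j(U,Q')+A_j(U',Q')$. By induction, that sum is at least $2\cdot2^{d-1}\Phi(|Q|-d,j)$.
\end{proof}

\subsection{The Growth Inequality}

\begin{theorem}\label{thm:growth}
For every class $\cH\subseteq\cY^\cX$ and all integers $v(\cH)\le n\le N$,
\[
 M(\cH,N)\le M(\cH,n)\cdot\log(32N/n).
\]
\end{theorem}

\begin{proof}
Assume first that $n>v$. Put $a=M(n)<n$, $d=M(N)$, $j=n-a-1\ge0$ and $\kappa=\lfloor N/n\rfloor$. Subadditivity gives $d\le(\kappa+1)a$, which suffices if $\kappa=1$. So let $\kappa\ge2$. Subadditivity also gives $d\le\kappa a+(N-\kappa n)$, that is, $N-d\ge\kappa(j+1)$.

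Fix $x$ with $r(\cH,[N])=d$. A set $S$ with $|S|\ge n$ has rank at most $a+|S|-n$, so its slack exceeds $j$. Lemma~\ref{lem:count} therefore implies
\begin{equation}\label{eq:binomial}
 2^d\,\Phi(N-d,j)\le\Phi(N,n-1).
\end{equation}

It remains to compare the two binomial sums. Since $\binom N{i+1}=\frac{N-i}{i+1}\binom Ni$, we have $\Phi(N,i+1)\le\frac{N+1}{i+1}\Phi(N,i)$. The geometric mean of the $a$ numbers $j+1,\dots,n-1$ is at least $((n-1)!)^{1/(n-1)}\ge n/e$. Thus
\[
 \Phi(N,n-1)\le\bigl(e(N+1)/n\bigr)^a\,\Phi(N,j).
\]
Next, if $L>N-d$ and $i\le j$, then $i/L\le1/\kappa$, and so $\binom Li\le(1-1/\kappa)^{-1}\binom{L-1}i$. Applying this for $L=N,\dots,N-d+1$ gives
\[
 \Phi(N,j)\le(1-1/\kappa)^{-(\kappa+1)a}\,\Phi(N-d,j)\le8^a\,\Phi(N-d,j).
\]
Substituting into \eqref{eq:binomial} and using $N\ge2n\ge4$, we get $2^d\le(8e(N+1)/n)^a\le(32N/n)^a$.

Finally let $n=v$. The case $N=v$ is trivial. If $N>v$, apply the bound just proved at $v+1$, where $M(v+1)=v$.
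\end{proof}

The coefficient of $\log(N/n)$ cannot be improved: thresholds on the line have $v=1$ and $M(N)=\lfloor\log(N+1)\rfloor$.

\section{Classification}\label{sec:class}

\begin{definition}
A nondecreasing function $f:\bbN\to[1,\infty)$ is \emph{admissible} if there is $v\in\bbN\cup\{\infty\}$ such that $f(n)=n$ for all $n\le v$, and for all $v\le n\le N$,
\begin{enumerate}[label=(\roman*)]
\item $f(N)\le f(n)\ln(eN/n)$, and
\item $f(n)\ge\min\{f(N),\ln n\}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:class}
There is a universal constant $C$ such that:
\begin{enumerate}
\item For every class $\cH\subseteq\cY^\cX$ there is an admissible $f$ with $f(n)\le M(\cH,n)\le5f(n)$ for all $n$.
\item For every admissible $f$ there is a binary class $\cH$ on a countable domain with $f(n)/2\le M(\cH,n)\le Cf(n)$ for all $n$.
\end{enumerate}
\end{theorem}

The three rates of \cite{HMS23} can be read off from the definition. If $v=\infty$ then $f(n)=n$. Otherwise $f(n)\le v\ln(en/v)$ by (i), and an unbounded $f$ is at least $\ln n$ by (ii).

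For Item 2 we need classes that are hard at one prescribed horizon, and as easy as (i) and (ii) permit at all shorter horizons.

\begin{lemma}\label{lem:hash}
For all integers $1\le d\le N$ there is a binary class $\cG_{N,d}$ on at most $N$ points such that $M(\cG_{N,d},n)=d$ for $n\ge N$, and for all $n\le N$ and $\varepsilon>0$,
\[
 M(\cG_{N,d},n)\le(1+\varepsilon)\log n+C_\varepsilon\Bigl(1+\frac d{\log(2N/n)}\Bigr).
\]
The constant $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}[Proof idea]
Hash each level of a binary tree of depth $d$ at random into its own row of about $N/d$ points. An adversary who lists all the points can follow any path. An adversary who lists $n$ points can cover a few chosen paths. Once a path leaves these, it meets only $O(1+d/\log(2N/n))$ listed points. So every hypothesis is close to one of about $n$ experts.
\end{proof}

Appendix~\ref{app:hash} contains the full proof. To combine such classes, define the \emph{disjoint union} $\cH$ of binary classes $\cG_i$ by placing them on disjoint domains and extending every function by $0$. Then
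\begin{equation}\label{eq:union}
 \sup_iM(\cG_i,n)\le M(\cH,n)\le1+\sup_iM(\cG_i,n).
\end{equation}
For the upper bound, the learner predicts $0$ until its first mistake. That mistake identifies $i$, and the learner then plays optimally for $\cG_i$.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Item 1.} Let $v=v(\cH)$. Define $f(n)=n$ for $n\le v$ and
\[
 f(n)=\min_{v\le m\le n}M(m)\ln(en/m)\qquad\text{for }n\ge v.
\]
Taking $m=n$ gives $f\le M$, and Theorem~\ref{thm:growth} gives $M\le5f$. Let $v\le n\le N$, and let $m$ and $m'$ attain the minima for $n$ and $N$ respectively.

If $m'\le n$ then $f(N)\ge M(m')\ln(en/m')\ge f(n)$. Otherwise $f(N)\ge M(m')\ge M(n)\ge f(n)$. So $f$ is nondecreasing. Condition (i) follows from $\ln(eN/m)\le\ln(en/m)\ln(eN/n)$. For (ii), Lemma~\ref{lem:basic}(2) leaves two cases. If $M(m)\ge M(N)$, then $f(n)\ge M(m)\ge f(N)$. Otherwise $M(m)\ge\lfloor\log(m+1)\rfloor\ge\ln m$, where we used $2^{j+1}-2\le e^j$ for integers $j\ge1$. Then $f(n)\ge M(m)+\ln(n/m)\ge\ln n$.

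\emph{Item 2.} Condition (i) at $n=v$ implies $f(N)\le N$ for all $N$. Let $\cH$ be the disjoint union of the classes $\cG_N=\cG_{N,\lfloor f(N)\rfloor}$ for $N\in\bbN$. Then $M(\cH,n)\ge\lfloor f(n)\rfloor\ge f(n)/2$.

The upper bound is trivial for $n\le v$, so let $n>v$. By \eqref{eq:union} it suffices to show that $M(\cG_N,n)=O(f(n))$ for every $N$. This is clear if $f(N)\le f(n)$. Otherwise $N>n$, condition (ii) gives $\ln n\le f(n)$, and condition (i) gives $f(N)/\log(2N/n)\le f(n)$. Now apply Lemma~\ref{lem:hash} with $\varepsilon=1$.
\end{proof}

\subsection{The Logarithmic Case}

For slowly varying curves, the construction is asymptotically exact.

\begin{corollary}\label{cor:sharp}
Suppose that for all large $n$ the function $f$ is nondecreasing and $\log n\le f(n)\le A\log n$, where $A$ is fixed. Suppose also that $f(2n)/f(n)\to1$. Then there is a binary class $\cH$ with $M(\cH,n)/f(n)\to1$.
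\end{corollary}

Examples are $\alpha\log n$ for any real $\alpha\ge1$, and $(2+\sin\ln\ln n)\log n$.

\begin{proof}
Take the disjoint union of $\cG_N=\cG_{N,\lfloor f(N)\rfloor}$ over all large $N$, so that $M(\cH,n)\ge\lfloor f(n)\rfloor$ for large $n$. Fix $\varepsilon>0$ and an integer $K\ge2$ with $C_\varepsilon A/\log K\le\varepsilon$. If $N\le Kn$, then $M(\cG_N,n)\le f(Kn)=(1+o(1))f(n)$. If $N>Kn$, then $f(N)/\log(2N/n)\le A(1+\log n/\log K)$. Lemma~\ref{lem:hash} then gives $M(\cG_N,n)\le(1+2\varepsilon)\log n+C_\varepsilon(1+A)$. Conclude by \eqref{eq:union}.
\end{proof}

One might have hoped to close the gap in \cite{HMS23} with a new dimension. This cannot be done.

\begin{corollary}\label{cor:nodim}
Let $\theta$ be any map from binary classes to a countable set. There is no function $F$ and constant $C$ such that $F(\theta(\cH),n)\le M(\cH,n)\le C\cdot F(\theta(\cH),n)$ for all $\cH$ and $n$.
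\end{corollary}

\begin{proof}
Fix an integer $K\ge2$ and a sufficiently large $j_0$. For $j\ge j_0$ let $N_j=2^{K^j}$ and $d_j=K^{j+1}$. For a nonempty set $I$ of integers $i\ge j_0$, let $\cH_I$ be the disjoint union of the classes $\cG_{N_i,d_i}$ with $i\in I$.

If $j\in I$ then $M(\cH_I,N_j)\ge K^{j+1}$. Suppose $j\notin I$. We have $d_i\le K^j$ for $i<j$, and $d_i/\log(2N_i/N_j)\le2K$ for $i>j$. So $M(\cH_I,N_j)\le1+2K^j+C_1(1+2K)\le3K^j$. There are uncountably many sets $I$, so two of them share a value of $\theta$. This forces $C\ge K/3$, and $K$ was arbitrary.
\end{proof}

\section{Agnostic Setting}\label{sec:agnostic}

Now the labels $y\in\cY^n$ are arbitrary. The learner draws $\hat y_t$ from a distribution that depends on $x$ and on $y_1,\dots,y_{t-1}$. Let $\opt(y)=\min_{h\in\cH}|\{t:h(x_t)\ne y_t\}|$, and define
\[
 R(\cH,n,k)=\inf_A\ \sup_{x\in\cX^n}\ \sup_{y:\ \opt(y)\le k}\ \Bigl(\E\bigl|\{t:\hat y_t\ne y_t\}\bigr|-\opt(y)\Bigr).
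\]
The case $k=n$ is the regret studied in \cite{HMS23}. If $n\le v$, random realizable labels show that $n/2\le R(\cH,n,k)\le n$. For $n\ge v$, put
\[
 \Psi(k)=\min_{v\le m\le n}\Bigl\{M(\cH,m)\sqrt{n/m}+k\sqrt{m/n}\Bigr\}.
\]

\begin{theorem}\label{thm:regret}
There is a universal constant $C$ such that for every class $\cH\subseteq\cY^\cX$, every $n\ge v(\cH)$ and every $0\le k\le n$,
\[
 \tfrac18\,\Psi(k)\le R(\cH,n,k)\le C\,\Psi(k).
\]
Moreover, a single learner has regret at most $C\,\Psi(\opt(y))$ on every $x$ and $y$.
\end{theorem}

\begin{proof}[Proof idea]
For the lower bound, take a hard sequence of length $m$, repeat each instance about $n/m$ times, and replace each forced mistake by a block of coin flips.

For the upper bound, an expert trusts only a random fraction $p\approx m/n$ of the past labels. It avoids all $k$ corrupted labels with probability about $e^{-pk}$. It scores a version space by an exponential moment of its rank on a random $p$-fraction of the future. Unlike the rank itself, this score barely increases when a round is skipped, and Theorem~\ref{thm:growth} bounds its initial value in terms of $M(m)$. Different exponents give experts of different accuracy, and we chain over them.
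\end{proof}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the full proof. Here are two special cases.

\begin{corollary}
For every class, with any label set:
\begin{enumerate}
\item $R(\cH,n,n)=\Theta(\sqrt{vn})$ for all $n\ge v$.
\item If $M_\infty=\sup_nM(n)$ is finite, then $\sup_{n\ge k}R(\cH,n,k)=\Theta(M_\infty+\sqrt{kM_\infty})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k=n$, the choice $m=v$ gives $2\sqrt{vn}$, and the second term of $\Psi$ is always at least $\sqrt{vn}$. For the upper bound in Item 2, take $m=n$ if $k\le M_\infty$, and $m=\lceil nM_\infty/k\rceil$ otherwise. For the lower bound, every $m$ with $M(m)=M_\infty$ gives at least $\max\{M_\infty,2\sqrt{kM_\infty}\}$. Each of the finitely many other $m$ gives a value that tends to infinity with $n$.
\end{proof}

Item 2 shows that the advantage of unlabeled data found in \cite{CHMS25} survives any amount of label noise. For their classes of Littlestone dimension $d$, the regret falls from $\Theta(d+\sqrt{kd})$ in the standard model to $\Theta(\sqrt d+d^{1/4}\sqrt k)$ in the transductive model.

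\section{Set-Transductive Setting}\label{sec:set}

A footnote in \cite{HMS23} distinguishes knowing the sequence of instances from knowing only the set. In the second game, studied in \cite{HS26}, the adversary announces $x\in\cX^n$ and chooses an unused position at the start of each round. Its mistake curve is $M_{\mathrm{set}}(\cH,n)=\max_{|X|\le n}\LD(\cH|_X)$. The number $\sup\{n:M_{\mathrm{set}}(\cH,n)=n\}$ is the perfect Littlestone dimension of \cite{HS26}, and for binary classes it is again the VC dimension.

\begin{theorem}
Theorems~\ref{thm:growth}, \ref{thm:class} and~\ref{thm:regret} hold for the set-transductive game, with $M$, $v$ and $R$ defined for that game. In particular, if $\cH\subseteq\{0,1\}^{[N]}$ and $\VC(\cH)\le n\le N$, then some $X\subseteq[N]$ of size $n$ has
\[
 \LD(\cH|_X)\ge\frac{\LD(\cH)}{\log(32N/n)}.
\]
\end{theorem}

\begin{proof}
Let $r(V,S)$ be the Littlestone dimension of $V$ on $\{x_t:t\in S\}$. Then Lemma~\ref{lem:rank}(1) holds for \emph{every} $t\notin S$. Lemma~\ref{lem:rank}(2) holds for \emph{some} $t\in Q$: take the root of a deepest shattered tree, or any $t$ if $d=0$. The proofs of Lemma~\ref{lem:basic}, Section~\ref{sec:growth} and Appendix~\ref{app:lower} go through with this $t$ as the next position.

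In Section~\ref{sec:class} the lower bounds remain valid because the adversary is stronger. The learner of Appendix~\ref{app:hash} and the reduction \eqref{eq:union} do not use the order, so the upper bounds remain valid too.

In Appendix~\ref{app:upper}, a play of the adversary now consists of an ordering and labels. The history before the prediction in round $t$ includes the position chosen in that round, and all strategies and conditional probabilities refer to this history. Let $S_t$ be a $p$-random subset of the positions not used before round $t$. The only facts about the rank used there are monotonicity in $V$, the bound $r(V,S)\le M(|S|)$, and Lemma~\ref{lem:rank}(1) for the current position. All three hold whichever position is chosen.
\end{proof}

\section{Future Work}

We leave the following questions open.
\begin{enumerate}
\item Does Theorem~\ref{thm:growth} hold with $e$ in place of $32$, as it does for $n=v$?
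\item For a fixed VC dimension $v$, does every $\alpha\in[1,v]$ occur as $\lim M(n)/\log n$?
\item Our agnostic learner comes from a minimax argument. Is there a simple explicit one?
\end{enumerate}

\appendix
\bigskip
\begin{center}\Large\bfseries Appendices\end{center}

\section{Construction of the Hashed Trees}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $w=\lfloor N/d\rfloor$. The domain is $[d]\times[w]$, viewed as $d$ rows, and its size $N'=dw$ lies in $(N/2,N]$. A \emph{node} is a binary string of length less than $d$. The \emph{path} of $b\in\{0,1\}^d$ consists of the nodes $b_{<i}$ for $i\in[d]$, and $b$ \emph{turns right} at $b_{<i}$ if $b_i=1$. Independently for each node $u$, choose a uniformly random point $\varphi(u)$ in row $|u|+1$. Let $g_b$ be the indicator of
\[
 \{\varphi(u):\ b\text{ turns right at }u\},
\]
and let $\cG=\{g_b:b\in\{0,1\}^d\}$.

\emph{Long sequences.} The halving algorithm makes at most $d$ mistakes. Conversely, list the domain row by row. Suppose that the hypotheses consistent with the first $i-1$ rows are those with $b_{<i}=u$. They all vanish on row $i$ except at $\varphi(u)$, where $g_b$ equals $b_i$. So the adversary can force one mistake in each row, and $M(\cG,n)=d$ for $n\ge N$.

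If $N'/8<n\le N$, then $\log(2N/n)\le5$, and the claimed upper bound follows from $M(\cG,n)\le d$. It remains to treat $n\le N'/8$.

\emph{Choice of $\varphi$.} For such $n$, put
\[
 K=N'/n\ge8,\qquad s=4+\lceil4d/\log K\rceil .
\]
Call a set $S$ of points \emph{sparse} if $|S|\le n$ and $S$ has at most $w/\sqrt K$ points in each row. A node $u$ is \emph{marked} by $S$ if $\varphi(u)\in S$. We claim that $\varphi$ can be chosen with the following property.
\begin{quote}
$(\ast)$ For every $n\le N'/8$ and every sparse $S$, every union of at most $n$ paths contains fewer than $ns$ marked nodes.
\end{quote}
For a given $n$ there are at most $\Phi(N',n)\le(eK)^n$ sparse sets and $2^{dn}$ lists of $n$ paths. There are at most $2^{dn}$ ways to choose $ns$ nodes in the union of a list. These nodes are all marked with probability at most $K^{-ns/2}$. Since $K^{s/2}\ge K^24^d$, the probability that $(\ast)$ fails is at most
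\[
 \sum_n\bigl(eK\,4^dK^{-s/2}\bigr)^n\le\sum_{n\ge1}(e/8)^n<1 .
\]
Fix $\varphi$ satisfying $(\ast)$.

\emph{Short sequences.} Let $S_0$ be the set of points in a sequence of length $n\le N'/8$. The number of rows containing more than $w/\sqrt K$ points of $S_0$ is at most $n\sqrt K/w=d/\sqrt K\le s$. Deleting these rows from $S_0$ leaves a sparse set $S$.

Start with $U=\emptyset$. As long as some path has at least $s$ marked nodes outside $U$, add all nodes of that path to $U$. By $(\ast)$ the process stops after fewer than $n$ steps, and the final $U$ has fewer than $ns$ marked nodes. Let $c_b$ be the indicator of
\[
 \{\varphi(u):\ u\in U\text{ is marked and }b\text{ turns right at }u\}.
\]
The functions $g_b$ and $c_b$ differ on fewer than $s$ points of $S$, and on at most one point in each deleted row. So they differ on at most $2s$ points of $S_0$. The set $U$ is closed under prefixes. Hence a nonzero $c_b$ is determined by the deepest marked node of $U$ at which $b$ turns right, and there are at most $ns$ distinct functions $c_b$.

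The learner answers repeated instances from memory. On new instances it runs Weighted Majority with the functions $c_b$ as experts, where $\beta$ satisfies $\log\frac2{1+\beta}=\frac1{1+\varepsilon}$. By Theorem~\ref{thm:wm} it makes at most
\[
 (1+\varepsilon)\bigl(\log n+\log s+2s\log(1/\beta)\bigr)
\]
mistakes. Finally $2N/n\le4K\le K^2$, so $s\le5+8d/\log(2N/n)$.
\end{proof}

\section{Proof of the Agnostic Upper Bound}\label{app:upper}

Fix $x\in\cX^n$, a number $k\ge0$ and an integer $v\le m\le n$. Let $J$ be the least positive integer for which $p=4^{-J-3}$ is at most $m/n$. Then $m/(256n)\le p\le m/n$. Put
\[
 D=M(m),\qquad\Delta=D+pk,\qquad q_i=4^ip\quad(i\in[J]),
\]
so that $q_J=1/64$. We show that some learner has regret $O(\Delta/\sqrt p)$ on every $y$ with $\opt(y)\le k$. Minimizing over $m$ then gives $R(\cH,n,k)=O(\Psi(k))$.

A \emph{$p$-random subset} contains each element independently with probability $p$. Let $\pi$ be the law of a $p$-random subset of $[n]$. The relative entropy $\KL$ uses natural logarithms.

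\subsection{The Experts}

Fix a scale $i\in[J]$, and write $\lambda=4^i$ and $q=q_i=\lambda p$. For $t\in[n+1]$ let $S_t$ be a $p$-random subset of $\{t,\dots,n\}$, and define
\[
 Z_t(V)=\E\,\lambda^{r(V,S_t)} .
\]
Then $Z_t(\emptyset)=0$, and $Z_t(V)\ge1$ for nonempty $V$.

\begin{lemma}\label{lem:initial}
$\ln Z_1(\cH)\le11Di^2$.
\end{lemma}

\begin{proof}
For every integer $s\ge0$ we have $M(s)\le D(5+2\sqrt{s/m})$. This follows from monotonicity if $s\le m$, and otherwise from Theorem~\ref{thm:growth} and $\log u\le2\sqrt u$. Let $L=\ln\lambda=i\ln4$. Since $2L\sqrt{s/m}\le L^2+s/m$,
\[
 Z_1(\cH)\le e^{D(5L+L^2)}\,\E\,e^{D|S_1|/m}.
\]
As $D\le m$ and $pn\le m$, the last expectation is at most $\exp(pn(e^{D/m}-1))\le e^{2D}$. Finally $5L+L^2+2\le11i^2$.
\end{proof}

For $T\subseteq[n]$, the expert $(i,T)$ keeps the version space
\[
 V_t=\{h\in\cH:\ h(x_s)=y_s\text{ for all }s\in T\text{ with }s<t\}.
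\]
In round $t$ it predicts a label $a_t$ that maximizes $Z_{t+1}(V_t^{t,a})$ over $a\in\cY$, with a fixed rule for ties. The maximum exists because $Z_{t+1}$ takes finitely many values. The prediction depends only on $T\cap[t-1]$ and $y_1,\dots,y_{t-1}$.

\begin{lemma}\label{lem:cover}
Let $y\in\cY^n$ and $h\in\cH$, and suppose that $B=\{t:h(x_t)\ne y_t\}$ has at most $k$ elements. There is a distribution $\rho$ on subsets $T\subseteq[n]$ such that
\[
 \E_{T\sim\rho}\bigl|\{t\notin B:\ a_t\ne y_t\}\bigr|\le\frac{44\Delta i^2}{q_i}
 \qquad\text{and}\qquad
 \KL(\rho\,\|\,\pi)\le64\Delta i^3 .
\]
\end{lemma}

\begin{proof}
Generate $T$ in order. Include $t$ with probability $0$ if $t\in B$, with probability $p$ if $t\notin B$ and $a_t=y_t$, and with probability $q$ if $t\notin B$ and $a_t\ne y_t$. Then $h\in V_t$ for all $t$.

Condition on $T\cap[t-1]$, write $V=V_t$, and put
\[
 z=Z_{t+1}(V),\qquad z'=Z_{t+1}(V^{t,y_t}),\qquad z^+=\E\,\lambda^{r(V,\,S_{t+1}\cup\{t\})}.
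\]
Then $Z_t(V)=(1-p)z+pz^+$, and $z'\le z^+$ by Lemma~\ref{lem:rank}(1). We bound the conditional expectation of $Z_{t+1}(V_{t+1})$ in the three cases.
\begin{itemize}
\item If $t\in B$, it is $z\le Z_t(V)/(1-p)\le e^{2p}Z_t(V)$.
\item If $t\notin B$ and $a_t=y_t$, it is $(1-p)z+pz'\le Z_t(V)$.
\item Let $t\notin B$ and $a_t\ne y_t$. For $S\subseteq\{t+1,\dots,n\}$, consider the numbers $\lambda^{r(V^{t,y_t},S)}$ and $\lambda^{r(V^{t,a_t},S)}$. The larger is at most $\lambda^{r(V,S)}$. By Lemma~\ref{lem:rank}(1), the smaller is at most $\lambda^{r(V,S\cup\{t\})-1}$. Adding, averaging over $S$ and using the choice of $a_t$ gives $2z'\le z+z^+/\lambda$. So the conditional expectation is
\[
 (1-q)z+qz'\le(1-q/2)z+(p/2)z^+\le(1-q/4)Z_t(V),
\]
where the last step uses $p\le q/4$.
\end{itemize}
Let $\mu$ be the expected number of rounds of the third kind. Applying Jensen's inequality in each round and summing,
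\[
 0\le\E\ln Z_{n+1}(V_{n+1})\le\ln Z_1(\cH)+2pk-q\mu/4 .
\]
By Lemma~\ref{lem:initial}, $\mu\le44\Delta i^2/q$. In the chain rule for relative entropy, rounds of the three kinds contribute at most $2p$, $0$ and $q\ln(q/p)$ respectively. Hence $\KL(\rho\,\|\,\pi)\le2pk+\mu q\,i\ln4\le64\Delta i^3$.
\end{proof}

\subsection{Minimax Reduction}

We use the following minimax theorem \cite{Fan53}. If $\mathcal A$ is a compact convex subset of a Hausdorff topological vector space, $\mathcal P$ is a convex set, and $F:\mathcal A\times\mathcal P\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal P}F=\sup_{\mathcal P}\min_{\mathcal A}F$.

Let $\mathcal A$ consist of the functions $\alpha:\bigcup_{t=1}^n\cY^t\to[0,1]$ with $\sum_a\alpha(y_{<t},a)\le1$ for every prefix $y_{<t}$. This set is convex, and compact in the product topology. Each $\alpha$ defines a learner, which puts any unused probability on an arbitrary label. Its regret on $y$ is at most $\sum_t(1-\alpha(y_{\le t}))-\opt(y)$, which is affine and continuous in $\alpha$. Let $\mathcal P$ consist of the finitely supported distributions on $\{y:\opt(y)\le k\}$.

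For each $y$ fix a hypothesis $h_y$ attaining $\opt(y)$, and put $G_t=\ind[h_y(x_t)=y_t]$. For $P\in\mathcal P$ let $P_t$ be the conditional law of $y_t$ given $y_{<t}$. The best response to $P$ predicts a most likely label. So it suffices to show that for every $P\in\mathcal P$,
\begin{equation}\label{eq:dual}
 g:=\E\sum_{t=1}^n\bigl(G_t-\max_aP_t(a)\bigr)\le O(\Delta/\sqrt p).
\end{equation}
We may assume $g\ge0$.

\subsection{Chaining}

Draw $y\sim P$. Given $y$, draw $T_1,\dots,T_J$ independently, where $T_i$ has the distribution $\rho_{i,y}$ of Lemma~\ref{lem:cover} for $y$, $h_y$ and scale $i$. Let $a_{i,t}$ be the prediction of the expert $(i,T_i)$, and define
\[
 c_{i,t}=\ind[a_{i,t}=y_t],\qquad\bar c_{i,t}=P_t(a_{i,t}),\qquad c_{0,t}=\bar c_{0,t}=1 .
\]
For $0\le i\le J$ put
\[
 W_i=\E\sum_t(c_{i,t}-\bar c_{i,t}),\qquad e_i=\E\sum_t|c_{i,t}-G_t|,\qquad W=\max_{0\le i\le J}W_i .
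\]
Note that $W\ge W_0=0$.

\emph{Distances.} This step follows \cite{AB26}. We have $|c_{i,t}-G_t|=c_{i,t}-G_t+2\cdot\ind[G_t=1,\,c_{i,t}=0]$ and, for $i\ge1$, $\bar c_{i,t}\le\max_aP_t(a)$. So Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:distance}
 0\le e_i\le W_i-g+88\Delta i^2/q_i\qquad(i\in[J]).
\end{equation}
Also $e_0\le k\le4\Delta/q_1$. Therefore
\begin{equation}\label{eq:pair}
 e_i+e_{i-1}\le2W+440\Delta i^2/q_i\qquad(i\in[J]).
\end{equation}

\emph{Increments.} Fix $i\in[J]$. Let $\eta=\sqrt{q_i}\le1/8$, $\delta_t=c_{i,t}-c_{i-1,t}$ and $\bar\delta_t=\bar c_{i,t}-\bar c_{i-1,t}$. Consider
\[
 F(y,T_i,T_{i-1})=\sum_t\bigl(\eta(\delta_t-\bar\delta_t)-\eta^2\delta_t^2\bigr),
\]
where the last argument is absent if $i=1$. For any \emph{fixed} sets $T_i$ and $T_{i-1}$, the number $\bar\delta_t$ is the conditional mean of $\delta_t$ given $y_{<t}$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the conditional mean of $e^{\eta\delta_t-\eta^2\delta_t^2}$ is at most $e^{\eta\bar\delta_t}$. Hence $\E_{y\sim P}\,e^F\le1$ for any fixed sets.

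For each $y$, apply the Donsker--Varadhan inequality $\E_\nu F\le\KL(\nu\,\|\,\nu_0)+\ln\E_{\nu_0}e^F$ with $\nu=\rho_{i,y}\otimes\rho_{i-1,y}$ and $\nu_0=\pi\otimes\pi$. Then average over $y$. As $\nu_0$ does not depend on $y$, Jensen's inequality shows that the last term contributes at most $0$. Lemma~\ref{lem:cover} now gives $\E F\le128\Delta i^3$. Moreover $\E\sum_t\delta_t^2\le e_i+e_{i-1}$. Together with \eqref{eq:pair}, this yields
\[
 W_i-W_{i-1}\le2\sqrt{q_i}\,W+568\,\Delta i^3/\sqrt{q_i}.
\]

\emph{Summation.} We have $\sum_{i\le J}2\sqrt{q_i}\le1/2$, $\sqrt{q_i}=2^i\sqrt p$ and $\sum_{i\ge1}i^32^{-i}=26$. Summing the increments up to the index that attains $W$ gives $W\le W/2+O(\Delta/\sqrt p)$, so $W=O(\Delta/\sqrt p)$. By \eqref{eq:distance} at $i=J$,
\[
 g\le W+88\cdot64\,\Delta J^2=O(\Delta/\sqrt p),
\]
because $J^2\le2^{J+3}=1/\sqrt p$. This proves \eqref{eq:dual}.

\subsection{Unknown Noise Level}

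We first show that $\Psi$ grows geometrically, in the sense that
\begin{equation}\label{eq:geometric}
 \Psi(k)\le(5+2a)\,2^{-a}\,\Psi(4^ak)\qquad\text{for all }k\ge M(n)\text{ and integers }a\ge0 .
\end{equation}
Let $m$ attain $\Psi(4^ak)$. If $4^am\le n$, use $4^am$ in the definition of $\Psi(k)$. Theorem~\ref{thm:growth} gives $M(4^am)\le(5+2a)M(m)$, and \eqref{eq:geometric} follows. Otherwise $\Psi(4^ak)\ge4^ak\sqrt{m/n}\ge2^ak$, while $\Psi(k)\le M(n)+k\le2k$.

The learner works in phases $j=0,1,\dots$ with budgets $k_j=4^jM(n)$. In phase $j$ it runs the learner for budget $k_j$ on the remaining instances, padded to length $n$. The phase ends as soon as every hypothesis has erred more than $k_j$ times within it. A prefix that respects the budget can be completed with the labels of its best hypothesis, so the regret guarantee applies to it. The last round of a phase adds at most $1\le\Psi(k_j)$. Thus the regret within phase $j$ is $O(\Psi(k_j))$.

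The optimal losses of the phases sum to at most $\opt(y)$. By \eqref{eq:geometric}, the total regret is therefore $O(\Psi(k_{j^*}))$, where $j^*$ is the last phase. If $j^*\ge1$, then $k_{j^*}\le4\,\opt(y)$, so $\Psi(k_{j^*})\le4\Psi(\opt(y))$. If $j^*=0$, then $\Psi(k_0)\le2M(n)\le14\Psi(0)$, because Theorem~\ref{thm:growth} gives $M(n)\le7M(m)\sqrt{n/m}$ for all $v\le m\le n$. This completes the upper bounds in Theorem~\ref{thm:regret}. \qed

\section{Proof of the Agnostic Lower Bound}\label{app:lower}

We use Khinchine's inequality: a sum of $\ell$ independent uniform signs has expected absolute value at least $\sqrt{\ell/2}$.

For $v\le m\le n$ write $\ell_m=\lfloor n/m\rfloor$. Let $m$ be the least integer in this range with $M(m)\lfloor\ell_m/2\rfloor\le k$. It exists because $m=n$ qualifies. If $m=v$, then $k\le n=M(m)\,n/m$. If $m>v$, minimality gives $k<M(m-1)\,n/(2(m-1))\le M(m)\,n/m$. In both cases
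\begin{equation}\label{eq:balance}
 \Psi(k)\le2M(m)\sqrt{n/m}.
\end{equation}

Put $\ell=\ell_m$. Take a sequence of length $m$ on which $\cH$ has rank $M(m)$. Replace each instance by a block of $\ell$ copies, and pad the result to length $n$. We label the blocks in order, starting with $V=\cH$. For block $t$, apply Lemma~\ref{lem:rank}(2) to $V$ and the remaining positions of the original sequence.
\begin{itemize}
\item In case (a), give the whole block the label $y$ and replace $V$ by $V^{t,y}$.
\item Otherwise, let $y,y'$ be the two labels of case (b). Label the copies independently and uniformly from $\{y,y'\}$, and restrict $V$ to a majority label of the block.
\end{itemize}
The rank falls from $M(m)$ to $0$, so exactly $M(m)$ blocks are random. Choose $h$ in the final class $V$ and label the padding by $h$.

The hypothesis $h$ errs only on the minority labels of random blocks. Hence $\opt(y)\le M(m)\lfloor\ell/2\rfloor\le k$ for every outcome. In each random block, any learner makes at least $\ell/2$ mistakes in expectation. By Khinchine's inequality, $h$ makes at most $\ell/2-\sqrt{\ell/8}$. Using $\ell\ge n/(2m)$ and \eqref{eq:balance}, we conclude that
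\[
 R(\cH,n,k)\ge M(m)\sqrt{\ell/8}\ge\tfrac14M(m)\sqrt{n/m}\ge\tfrac18\Psi(k).
\]
This completes the proof of Theorem~\ref{thm:regret}. \qed

\end{document}
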